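\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cls}{\,\#\,}
\newcommand{\RH}{\mathcal{RH}_\infty}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{When Small Gain Meets Small Phase, Revisited:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the mixed gain-phase stability theorem of Zhao, Chen and Qiu, in a corrected form. The theorem concerns a semi-stable plant, semi-sectorial below a cut-off frequency, in feedback with a stable sectorial controller. The loop has small phase below the cut-off and small gain above it. First, under the original hypotheses, we show that an unstable closed-loop pole can only be a degenerate pole of the plant. This means a nonzero imaginary pole, with singular leading coefficient, at which one of the phase inequalities becomes an equality in the two-sided limit. The proof rests on an explicit formula for the argument of a return difference. It needs no multiplier, no integral quadratic constraint theorem, and no phase estimate off the imaginary axis. Next, a $2\times2$ example shows that a degenerate pole can persist in the closed loop, so the theorem is false without the exception. Finally, the same proof yields the frequency-wise version of the result.
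\end{abstract}

\section{Introduction}
In the classical analysis of a single-input single-output (SISO) loop by Bode diagrams, the gain plot tells us where the phase plot has to be read, namely at gain crossover \cite{bode}. For multiple-input multiple-output (MIMO) linear time-invariant systems, singular values supply the gain plot, and the matrix phases of \cite{wang} supply the phase plot together with a small phase theorem \cite{phase}. Zhao, Chen and Qiu \cite{zcq} combined the two. Their main result, \cite[Theorem~1]{zcq}, asserts feedback stability when a small phase condition holds below a cut-off frequency and a small gain condition holds above it. The plant may have poles on the imaginary axis, a feature needed in network applications \cite{kastendiek}.

These poles account for nearly all of the difficulty. The proof in \cite{zcq} asserts that they are simple and carries the phase inequalities from the axis to semicircles around them. It then builds a switched multiplier, invokes two stability results from the theory of integral quadratic constraints (IQCs), and treats the poles themselves by a limit argument. We dispense with the first four of these steps. Our observation is that, after an arbitrarily small change of the loop gain, \emph{no gain crossover takes place on a small semicircle}. Each eigenvalue of the loop then stays inside or outside the unit circle there. In both cases we can write down its contribution to the argument of the return difference, whether or not the phase inequalities hold on the semicircle.

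The proof also reveals that \cite[Theorem~1]{zcq} is false as printed. The phase inequalities are imposed only away from the poles and may become equalities in the limit. A pole at which this happens can survive in the closed loop, as Example~\ref{ex:counter} shows. We therefore keep the hypotheses of \cite{zcq} unchanged and prove that the only possible unstable closed-loop poles are the degenerate poles of Definition~\ref{def:deg}. In particular, the printed theorem is true for all SISO loops and for all plants whose only imaginary-axis pole is the origin. It is also true whenever the phase inequalities hold with a positive margin on at least one side of each pole.

Several earlier studies are close to ours. Small gain and passivity were mixed over frequency in \cite{griggs07}, and Nyquist arguments were applied to such systems in \cite{griggs12}. For stable systems, Woolcock and Schmid \cite{woolcock} proved a mixed gain/phase criterion by the Nyquist criterion; as noted in \cite{kastendiek}, they do not treat the semi-stable case. For a stable plant our proof reduces to this familiar argument, and we claim no novelty there. Semi-stable systems are covered by the mixed theorem of \cite{cyclic}, which uses a different notion of phase and assumes nonsingular leading coefficients at all imaginary-axis poles and zeros. They are also treated in \cite{phantom}, where separation conditions on an indented contour are combined with a homotopy. Our argument differs from these in that it needs neither a rank assumption at the poles nor a separation condition on the indentations. The use of gain crossover is borrowed from classical Bode analysis, and Lemma~\ref{lem:quot} is a standard numerical range argument.

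The paper proceeds as follows. Section~\ref{sec:pre} fixes the definitions and lists the textbook facts that we use. Section~\ref{sec:main} contains two short matrix lemmas, the theorem with a cut-off frequency, the counterexample, and the frequency-wise criterion.

\section{Preliminary}\label{sec:pre}

\subsection{Matrix Phases}
For a complex number $z\neq0$, the principal argument is $\angle z\in(-\pi,\pi]$. It is continuous off $(-\infty,0]$. For $A\in\mathbb{C}^{n\times n}$, we write $\bar\sigma(A)$ for the largest singular value and $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$ for the numerical range. We call $A$ \emph{sectorial} if $0\notin\mathcal W(A)$, and \emph{semi-sectorial} if $0$ is not an interior point of $\mathcal W(A)$.

The smallest and largest phases of a semi-sectorial $A$ bound its \emph{phase sector} $\Psi(A)=[\underline\phi(A),\bar\phi(A)]$, whose midpoint is the \emph{phase center} \cite{wang,zcq}. This interval has length at most $\pi$ and contains an argument of every nonzero number $x^*Ax$. For sectorial $A$, it has length less than $\pi$ and is exactly the interval of arguments of $\mathcal W(A)$, up to a shift by a multiple of $2\pi$. The sectorial matrices form an open set, on which this interval varies continuously up to such shifts. Nothing else about matrix phases will be used.

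\subsection{System Phases}\label{subsec:sys}
We follow the conventions of \cite{zcq}. All systems are $n\times n$, real rational and proper, and $\RH$ denotes the stable ones. A system $C\in\RH$ is \emph{frequency-wise sectorial} if $C(j\omega)$ is sectorial for all $\omega\in[-\infty,\infty]$. A system $P$ is \emph{semi-stable} if it has no pole in the open right half-plane. Its set of imaginary-axis poles is written $j\Omega_p$.

Given $\omega_c\in(0,\infty]$, let $\Omega$ be the finite set of $\omega_0\in(-\omega_c,\omega_c)$ such that $j\omega_0$ is a pole or a zero of $P$. For small $\epsilon>0$, form the contour $\Gamma_\epsilon$ from the imaginary axis by replacing each segment $j[\omega_0-\epsilon,\omega_0+\epsilon]$, $\omega_0\in\Omega$, with the semicircle
\[
\{s:\ |s-j\omega_0|=\epsilon,\ \Re s\geq0\}.
\]
We include the point $\infty$, so that $\Gamma_\epsilon$ is a closed curve on the Riemann sphere. Its \emph{low-frequency part} is the part with $|\Im s|<\omega_c$.

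The system $P$ is \emph{frequency-wise semi-sectorial over $(-\omega_c,\omega_c)$} if
\begin{itemize}
\item $P(j\omega)$ is semi-sectorial for all $\omega\in(-\omega_c,\omega_c)\setminus\Omega_p$; and
\item for all small $\epsilon$, $P(s)$ is semi-sectorial and of constant rank on the low-frequency part of $\Gamma_\epsilon$.
\end{itemize}
System phases are unwrapped. That is, for every small $\epsilon$, the phase centers of $P(s)$ and $C(s)$ are continuous along the low-frequency part of $\Gamma_\epsilon$ and vanish where it meets the real axis. We denote the extreme loop phases and their midpoint by
\[
\bar\Phi(s)=\bar\phi(P(s))+\bar\phi(C(s)),\qquad
\underline\Phi(s)=\underline\phi(P(s))+\underline\phi(C(s)),\qquad
c(s)=\frac{\bar\Phi(s)+\underline\Phi(s)}{2}.
\]
Since the systems are real, $\underline\Phi(j\omega)=-\bar\Phi(-j\omega)$.

\subsection{Gain and Phase Conditions}
The feedback system formed by $P$ and $C$ is \emph{stable} if
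\[
P\cls C=\begin{bmatrix}I\\P\end{bmatrix}(I+CP)^{-1}\begin{bmatrix}I&C\end{bmatrix}
\]
is proper and has no pole in the closed right half-plane. The small phase and small gain conditions at a frequency $\omega$ are, respectively,
\begin{gather}
-\pi<\underline\Phi(j\omega)\quad\text{and}\quad\bar\Phi(j\omega)<\pi,\label{eq:phase}\\
\bar\sigma(P(j\omega))\,\bar\sigma(C(j\omega))<1.\label{eq:gain}
\end{gather}
Each holds at $-\omega$ if it holds at $\omega$.

The stability proof uses three textbook facts.
\begin{itemize}
\item \emph{Continuity of eigenvalues.} If $A_k\to A$, the eigenvalues of $A_k$, counted with multiplicity, can be ordered so as to converge to those of $A$.
\item \emph{Argument principle} \cite{ahlfors}. Let a scalar rational function have no pole on or to the right of $\Gamma_\epsilon$. If it is nonzero on $\Gamma_\epsilon$ and has a continuous single-valued argument there, then it has no zero to the right of $\Gamma_\epsilon$.
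\item \emph{Hurwitz's theorem} \cite{ahlfors}. On a connected open set, a locally uniform limit of zero-free analytic functions is zero-free or identically zero.
\end{itemize}

\section{Feedback Stability under Mixed Gain/Phase Conditions}\label{sec:main}

\subsection{A Phase Lemma and a Gain Lemma on Matrices}
The first lemma locates the arguments of the eigenvalues of a product; compare \cite[Section~1.7]{horn} and \cite{wang}.

\begin{lemma}\label{lem:quot}
Let $A$ be semi-sectorial, $B$ be sectorial, and $c$ be the midpoint of $\Psi(A)+\Psi(B)$. If $y\neq0$ and
\begin{equation}\label{eq:quot}
z=\frac{(By)^*ABy}{(By)^*y}
\end{equation}
is nonzero, then $e^{-jc}z\notin(-\infty,0]$ and $c+\angle(e^{-jc}z)\in\Psi(A)+\Psi(B)$. Every eigenvalue of $AB$ has the form \eqref{eq:quot}.
\end{lemma}
\begin{proof}
With $x=By$, we have $z=(x^*Ax)(y^*By)/|y^*By|^2$. Hence $z$ has an argument in $\Psi(A)+\Psi(B)$, and this interval lies in $(c-\pi,c+\pi)$. If $ABy=\lambda y$, then $z=\lambda$.
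\end{proof}

For $A=P(s)$, $B=C(s)$ and a nonzero $z$ of the form \eqref{eq:quot}, we write
\begin{equation}\label{eq:theta}
\theta(s,z):=c(s)+\angle\big(e^{-jc(s)}z\big)\in[\underline\Phi(s),\bar\Phi(s)].
\end{equation}
This is an argument of $z$. By the lemma, it is continuous in such pairs $(s,z)$ when $s$ ranges over the low-frequency part of $\Gamma_\epsilon$.

The second lemma rules out gain crossover near a given point, which may be a pole of any order.

\begin{lemma}\label{lem:cross}
Let $L$ be a square rational matrix and $s_0\in\mathbb C$. For all but finitely many $r>0$, there is a punctured neighborhood of $s_0$ in which $L(s)$ has no eigenvalue of modulus $r$.
\end{lemma}
\begin{proof}
Let $k\geq0$ be the largest pole order at $s_0$ among the coefficients of the monic polynomial $\lambda\mapsto\det(\lambda I-L(s))$. As $s\to s_0$, the polynomial $(s-s_0)^k\det(\lambda I-L(s))$ converges coefficientwise to a nonzero polynomial. If $r$ is not the modulus of a root of the limit, uniform convergence on $|\lambda|=r$ gives the claim.
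\end{proof}

\subsection{Stability with a Cut-off Frequency}
We first name the exceptional case.

\begin{definition}[Degenerate Poles]\label{def:deg}
Given $C$, a pole $j\omega_0\in j\Omega_p$ of $P$ is \emph{degenerate} if all of the following hold:
\begin{itemize}
\item[(a)] the leading Laurent coefficient of $P$ at $j\omega_0$ is singular;
\item[(b)] $\lim_{\omega\to\omega_0}\bar\Phi(j\omega)=\pi$ or $\lim_{\omega\to\omega_0}\underline\Phi(j\omega)=-\pi$, the limits being two-sided;
\item[(c)] $\omega_0\neq0$.
\end{itemize}
\end{definition}

The hypotheses of the next theorem are exactly those of \cite[Theorem~1]{zcq}.

\begin{theorem}[Mixed Gain-Phase Theorem]\label{thm:cut}
Let $\omega_c\in(0,\infty)$. Let $P$ be semi-stable and frequency-wise semi-sectorial over $(-\omega_c,\omega_c)$, with $\Omega_p\subset(-\omega_c,\omega_c)$, and let $C\in\RH$ be frequency-wise sectorial. Suppose that\\
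i) the phase condition \eqref{eq:phase} holds for each $\omega\in[0,\omega_c)\setminus\Omega_p$;\\
ii) the gain condition \eqref{eq:gain} holds for each $\omega\in[\omega_c,\infty]$.\\
Then $P\cls C$ is proper, and each of its poles in the closed right half-plane is a degenerate pole of $P$. In particular, $P\cls C$ is stable if $P$ has no degenerate pole.
\end{theorem}

\begin{proof}
Put $L=PC$.

\emph{Step 1: the imaginary axis.} Let $\omega\in[-\infty,\infty]\setminus\Omega_p$, and let $\lambda$ be an eigenvalue of $L(j\omega)$ with $|\lambda|\geq1$. Then \eqref{eq:gain} fails at $\omega$, so \eqref{eq:phase} holds, and \eqref{eq:theta} gives
\begin{equation}\label{eq:axis}
\theta(j\omega,\lambda)=\angle\lambda\in(-\pi,\pi).
\end{equation}
In particular, $L(j\omega)$ has no eigenvalue in $(-\infty,-1]$.

\emph{Step 2: the open right half-plane.} Fix $r>1$ outside the finitely many values excluded by Lemma~\ref{lem:cross} at the points of $j\Omega$. For all small $\epsilon$, no eigenvalue of $L(s)$ has modulus $r$ on the semicircles of $\Gamma_\epsilon$. For $s\in\Gamma_\epsilon$ and an eigenvalue $\lambda$ of $L(s)$, define
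\begin{equation}\label{eq:g}
g(s,\lambda)=\begin{cases}
\angle(r+\lambda), & s\text{ on the imaginary axis or }s=\infty,\\
\angle(r+\lambda), & s\text{ on a semicircle},\ |\lambda|<r,\\
\theta(s,\lambda)+\angle(1+r/\lambda), & s\text{ on a semicircle},\ |\lambda|>r.
\end{cases}
\end{equation}
In the first case $r+\lambda\notin(-\infty,0]$ by Step~1, in the second $\Re(r+\lambda)>0$, and in the third $\Re(1+r/\lambda)>0$. So in each case $r+\lambda\neq0$ and the formula is a continuous argument of $r+\lambda$. Each case describes a closed set of pairs $(s,\lambda)$, because $|\lambda|=r$ does not occur on the semicircles.

Different formulas meet only when $s$ is an endpoint of a semicircle and $|\lambda|>r$. There $\theta(s,\lambda)=\angle\lambda\in(-\pi,\pi)$ by \eqref{eq:axis}. The angles $\angle\lambda$ and $\angle(1+r/\lambda)$ have opposite signs or both vanish, so their sum lies in $(-\pi,\pi)$ and equals $\angle(r+\lambda)$. Thus $g$ is well defined and continuous.

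Summing $g(s,\lambda)$ over the eigenvalues of $L(s)$, with multiplicity, gives a continuous single-valued argument of $\det(rI+L(s))$ on $\Gamma_\epsilon$. By the argument principle, $\det(rI+L)$ has no zero to the right of $\Gamma_\epsilon$. As $\epsilon$ is arbitrarily small, it has none in the open right half-plane. Now let $r\downarrow1$ through admissible values. By Hurwitz's theorem, the same holds for $\det(I+L)=\det(I+CP)$, which is not identically zero by Step~1. Together with Step~1, this shows that $P\cls C$ is proper and has no pole in the closed right half-plane outside $j\Omega_p$.

\emph{Step 3: the poles of $P$.} Suppose that $j\omega_0\in j\Omega_p$ is a pole of $P\cls C$. With $S=(I+L)^{-1}$, we have
\[
P\cls C=\begin{bmatrix}CS\\I-S\end{bmatrix}\begin{bmatrix}C^{-1}&I\end{bmatrix}.
\]
The sectorial matrix $C(j\omega_0)$ is invertible, so $S$ has a pole at $j\omega_0$, say of order $m\geq1$. Choose a constant vector $v$ such that $y(s):=(s-j\omega_0)^mS(s)v\to y_0\neq0$ as $s\to j\omega_0$. Then
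\begin{equation}\label{eq:null}
P(s)C(s)y(s)=(s-j\omega_0)^mv-y(s)\to-y_0 .
\end{equation}
Hence the leading Laurent coefficient of $P$ annihilates $C(j\omega_0)y_0\neq0$, which proves (a).

Let $z(s)$ be the quotient \eqref{eq:quot} formed from $P(s)$, $C(s)$ and $y(s)$. Its denominator has a nonzero limit, so $z(s)\to-1$ by \eqref{eq:null}. Fix a small disc about $j\omega_0$ in which $|z+1|<1$. On the arc of $\Gamma_\epsilon$ in this disc, $\theta(s,z(s))-\angle(-z(s))$ is continuous and is an odd multiple of $\pi$, so it is a constant $\kappa$. The arcs for different small $\epsilon$ overlap on the axis, so $\kappa$ does not depend on $\epsilon$. Therefore $\theta(j\omega,z(j\omega))\to\kappa$ as $\omega\to\omega_0$ from both sides. For $\omega\neq\omega_0$ near $\omega_0$, \eqref{eq:phase} and \eqref{eq:theta} give
\[
-\pi<\underline\Phi(j\omega)\leq\theta(j\omega,z(j\omega))\leq\bar\Phi(j\omega)<\pi .
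\]
Thus $\kappa=\pm\pi$, and (b) follows.

If $\omega_0=0$, the symmetry $\underline\Phi(j\omega)=-\bar\Phi(-j\omega)$ makes both limits in (b) hold, so $\bar\Phi-\underline\Phi\to2\pi$. But $\bar\Phi-\underline\Phi$ is at most $\pi$ plus the length of $\Psi(C(j\omega))$, and that length tends to a limit less than $\pi$. This contradiction proves (c).
\end{proof}

A nonzero scalar is not singular, so (a) shows that SISO loops have no degenerate poles. By (b), a positive phase margin on one side of a pole makes it nondegenerate. By (c), integrators are never degenerate, whatever their order or rank.

\begin{example}
Let $P(s)=(s+1)/s^2$, $C=1$ and $\omega_c=2$. For $\omega>0$, the loop phase is $-\pi+\arctan\omega$ and the loop gain is $\sqrt{1+\omega^2}/\omega^2$. So i) and ii) hold, and Theorem~\ref{thm:cut} gives stability. The pole at the origin is double. Hence the hypotheses do not force the imaginary-axis poles to be simple, contrary to the first step of the proof in \cite{zcq}.
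\end{example}

The next example shows that the exception in Theorem~\ref{thm:cut} cannot be dropped.

\begin{example}\label{ex:counter}
Let $C=I_2$ and $P=p\cdot\operatorname{diag}(f,1)$, where
\[
p(s)=\frac{s^2+s+1}{2s^4+4s^3+3s^2+3s+1},\qquad f(s)=\frac{(s+1)^4}{s^2+1}.
\]
We check every hypothesis of Theorem~\ref{thm:cut}. By the Routh--Hurwitz test, a quartic $a_0s^4+\dots+a_4$ with positive coefficients has all its roots in the open left half-plane if and only if $a_1a_2a_3>a_0a_3^2+a_1^2a_4$.

For the denominator of $p$, the test reads $36>34$. So $p$ has no finite pole or zero in the closed right half-plane, and it has a continuous argument $\arg p$ there with $\arg p(0)=0$. The plant $P$ is proper and semi-stable, with $\Omega_p=\{\pm1\}$.

For $(s+1)^4+t(s^2+1)$ with $t\geq0$, the test reads $16(6+t)>16+16(1+t)$. Hence $f(s)\notin(-\infty,0]$ whenever $\Re s\geq0$ and $s\neq\pm j$. At such points $\mathcal W(P(s))$ is $p(s)$ times the segment from $1$ to $f(s)$, so $P(s)$ is sectorial and has rank two. Its unwrapped phases are $\arg p(s)$ and $\arg p(s)+\angle f(s)$, and both vanish at $s=0$.

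Direct calculation gives
\begin{equation}\label{eq:ex}
1+\frac1{p(s)}=\frac{2(s^2+1)(s+1)^2}{s^2+s+1},\qquad
\Im\frac1{p(j\omega)}=\frac{2\omega(1-\omega^2)^2}{(1-\omega^2)^2+\omega^2},\qquad
\Im f(j\omega)=4\omega .
\end{equation}
Thus $p(j\omega)$ stays in the closed lower half-plane for $\omega\geq0$, and is real only at $\omega=0$ and $\omega=1$. For $\omega>0$ with $\omega\neq1$, it follows that $\arg p(j\omega)\in(-\pi,0)$, while $\angle f(j\omega)\in(0,\pi)$. Both phases of $P(j\omega)$ therefore lie in $(-\pi,\pi)$, and i) holds for every $\omega_c$. Since $P(\infty)=\operatorname{diag}(1/2,0)$, ii) holds for all large $\omega_c$.

Nevertheless, $p(\pm j)=-1$ by \eqref{eq:ex}. The entry $1/(1+p)$ of $(I+CP)^{-1}$ has poles at $\pm j$, so $P\cls C$ is unstable.
\end{example}

In this example the second channel touches the critical point at $\omega=1$, and the pole of the first channel exempts that frequency from i). The proof in \cite{zcq} misses this case because it takes a strict inequality on the indented contour to be uniform in $\epsilon$, which i) does not guarantee. We do not claim that every degenerate pole is a closed-loop pole. Theorem~\ref{thm:cut} says that these finitely many points are the only ones left to check.

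\subsection{A Frequency-wise Stability Criterion}
The proof of Theorem~\ref{thm:cut} does not depend on how the frequencies are divided between the two conditions.

\begin{theorem}\label{thm:freq}
Let $C\in\RH$ be frequency-wise sectorial. Let $P$ be either stable, or semi-stable and frequency-wise semi-sectorial over $(-\infty,\infty)$. Suppose that, for each $\omega\in[0,\infty]\setminus\Omega_p$, either \eqref{eq:gain} holds, or $P(j\omega)$ is semi-sectorial and \eqref{eq:phase} holds. Then the conclusions of Theorem~\ref{thm:cut} hold.
\end{theorem}
\begin{proof}
Repeat the preceding proof with $\omega_c=\infty$. Conditions i) and ii) entered in two places. Step~1 needs \eqref{eq:phase} wherever \eqref{eq:gain} fails, which is now the hypothesis. Step~3 needs \eqref{eq:phase} near each $\omega_0\in\Omega_p$. This holds because \eqref{eq:gain} fails there, as $\bar\sigma(P(j\omega))\to\infty$ and $C(j\omega_0)\neq0$. If $P$ is stable, take $\Omega=\emptyset$. Then only the first line of \eqref{eq:g} occurs, Step~3 is vacuous, and no continuity of phases is needed.
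\end{proof}

Theorem~\ref{thm:freq} applies to the vase-shaped sets of \cite[Theorem~2]{zcq}, with phases understood as in Section~\ref{subsec:sys}. There one is given real functions $\alpha$, $\beta$ and $\gamma>0$ of $\omega\in[0,\infty]$ such that
\begin{align*}
&\Psi(P(j\omega))\subset[\alpha,\beta]\quad\text{or}\quad\bar\sigma(P(j\omega))\leq\gamma, &&\text{for }\omega\notin\Omega_p,\\
&\Psi(C(j\omega))\subset(-\pi-\alpha,\pi-\beta)\quad\text{and}\quad\bar\sigma(C(j\omega))<1/\gamma, &&\text{for all }\omega.
\end{align*}
So \eqref{eq:phase} or \eqref{eq:gain} holds at each $\omega\notin\Omega_p$, and only degenerate poles can be unstable closed-loop poles.

The functions are piecewise continuous in \cite{zcq}. If this is taken to include continuity of $\alpha$ and $\beta$ from at least one side at each positive $\omega_0\in\Omega_p$, then there are no degenerate poles and $P\cls C$ is stable. Indeed, the gain alternative fails near $\omega_0$, so from the side of continuity of $\beta$ we get
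\[
\limsup\bar\Phi(j\omega)\leq\beta(\omega_0)+\bar\phi(C(j\omega_0))<\pi.
\]
The same reasoning applies to $\underline\Phi$, and negative frequencies follow by symmetry.

For stable $P$, the same two displayed conditions on $P$ and $C$ give stability with no regularity assumption on $\alpha$, $\beta$ or $\gamma$. This contains the sufficiency part of the small vase theorem \cite[Theorem~3]{zcq}. Its necessity part, which \cite{zcq} takes from the separate converses of the small gain and small phase theorems, is not reproved here.

\end{document}
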